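\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cO}{{\cal O}}
\newcommand{\tO}{\tilde{\cal O}}
\newcommand{\tOm}{\tilde{\Omega}}

\title{\huge{Lifting Full-Gradient Lower Bounds\\ to Variance Reduction via Gaussian Masking}}
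\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic regularization lets variance reduction treat an average of $n$ functions, each $L$-smooth, like a single function of smoothness $L/\sqrt n$, at a cost of about $n$ component gradients per step. This paper proves a converse that is not tied to any function class. Take any $1$-smooth \textit{chain} of length $T$, the kind of function behind the standard lower bounds for full-gradient methods. We split a slight perturbation of it into $n$ components, \textit{each} of them $\tO(\sqrt n)$-smooth, so that every randomized algorithm needs $\tOm(nT)$ component gradients to reach the end of the chain. The chain may be arbitrarily nonlinear and nonconvex. The proof masks it with multiscale Gaussian fields, and bounds what adaptive queries reveal through a dimension-free interpolation inequality. Applied to one family of chains, the theorem gives lower bounds proportional to $n^{3/4}$ for quasar-convex, weakly convex gradient-dominated, weakly convex, higher-order smooth, and (strongly) convex averages. In particular, regularization with an accelerated inner solver is optimal up to logarithmic factors for the convex, weakly convex, and gradient-dominated classes considered here.
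\end{abstract}

\section{Introduction}
This paper concerns the cost of solving the finite-sum problem
\begin{align}\label{eq.prob}
	\min_{\x\in\RR^d} f(\x):=\frac1n\sum_{i\in[n]} f_i(\x)
\end{align}
where $[n]:=\{1,\ldots,n\}$, $n\ge2$, and every $f_i$ has $L$-Lipschitz gradient. Any further structure, such as convexity, bounded nonconvexity, or gradient dominance, is required only of the average $f$. The initial point is $\x_0=\zero$, and $\x^*$ is a minimizer of $f$.

Methods for \eqref{eq.prob} differ in how often they pay for $\nabla f$. Full-gradient methods spend $n$ component gradients on every step. Their limits are known for many function classes, mostly through one device: a hard function whose variables interact only with their neighbors, so that each gradient uncovers one more variable \citep{nesterov2004,carmon2020,carmon2021,hinder2020,yue2023}. Variance reduction (VR) methods, including SVRG \citep{johnson2013} and SARAH \citep{nguyen2017,fang2018}, interleave occasional full gradients with many cheap steps.

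VR is carried from one class to another by regularization. \citet{li2019} solve convex and nonconvex instances of \eqref{eq.prob} by running SARAH on surrogates $f(\x)+\frac\lambda2\|\x-\y\|^2$; see also \citep{lin2015,shalev2016}. If $\lambda$ is of order $L/\sqrt n$ and dominates the negative curvature of $f$, VR minimizes such a surrogate with $\tO(n)$ component gradients. This amounts to one gradient of the Moreau envelope of $f$, which is $\cO(L/\sqrt n)$-smooth. The best known guarantees accordingly follow the rule
\begin{align}\label{eq.rule}
	\text{complexity of \eqref{eq.prob}}\;\approx\; n\times\big(\text{full-gradient complexity at smoothness } L/\sqrt n\big).
\end{align}

The question taken up here is: \textit{Is \eqref{eq.rule} a general limit on variance reduction, whatever structure $f$ has?} Existing lower bounds are built one class at a time, and most of them let the components be $L$-smooth only in mean square. When each component is $L$-smooth, the known bounds differ by a factor $n^{1/4}$ even for strongly convex $f$. The difficulty is that every component must conceal the hard function from arbitrary adaptive queries, while their average must retain its geometry. Our contributions are as follows.
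\begin{enumerate}
	\item[\textbullet] We prove a lifting theorem (Theorem \ref{thm.lift}). Every smooth chain of length $T$ yields a finite sum with $\tO(\sqrt n)$-smooth components that costs $\tOm(nT)$ queries. The algorithm may be randomized, and its queries are unrestricted.
	\item[\textbullet] The main tool is an interpolation inequality (Lemma \ref{lem.interp}). It limits how well any configuration of queries can separate a nonlinear function from a smooth Gaussian mask.
	\item[\textbullet] We derive the lower bound in \eqref{eq.rule} for convex and nonconvex classes in Section \ref{sec.apps}, and identify where regularization attains it.
\end{enumerate}
All of these lower bounds lose logarithmic factors. They concern dimension-free complexity, and the proof uses a dimension exponential in $T$.

\textbf{Notation}. Vectors and matrices are bold. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\cB_R:=\{\x:\|\x\|\le R\}$. Gaussian smoothing is written $\cS_\rho g(\x):=\EE[g(\x+\rho\bm\xi)]$, where $\bm\xi$ is a standard normal vector. The positive constants $c,C$ may change from line to line, and depend at most on a fixed derivative order $p$. The symbols $\tO$ and $\tOm$ hide powers of logarithms of the problem parameters.

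\section{Preliminaries}
This section fixes the model and reviews the closest results.

\subsection{Assumptions and Definitions}
\begin{assumption}\label{as.1}
Every $f_i$ is $L$-smooth: $\|\nabla f_i(\x)-\nabla f_i(\y)\|\le L\|\x-\y\|$ for all $\x,\y\in\RR^d$.
\end{assumption}

\begin{definition}
The function $f$ is $\sigma$-bounded nonconvex (or $\sigma$-weakly convex) if $f+\frac\sigma2\|\cdot\|^2$ is convex, and $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. It is $\mu$-PL (Polyak--{\L}ojasiewicz, or gradient dominated) if $\|\nabla f(\x)\|^2\ge2\mu(f(\x)-f(\x^*))$ for all $\x$. It is $\gamma$-quasar-convex if $\langle\nabla f(\x),\x-\x^*\rangle\ge\gamma(f(\x)-f(\x^*))$ for all $\x$.
\end{definition}

Complexity is the number of calls to the incremental first-order oracle (IFO) of \citet{agarwal2015}.
\begin{definition}
An IFO call at $(i,\x)$ returns $f_i(\x)$ and $\nabla f_i(\x)$. An algorithm chooses each call, and its output $\hat\x$, as a measurable function of a random seed and the earlier replies.
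\end{definition}
This model includes adaptive step sizes, line searches, adaptive sampling, and queries outside the span of the observed gradients.

\begin{definition}\label{def.chain}
(Chain.) Split $\z\in\RR^r$ into nonempty blocks $\z_1,\ldots,\z_T$, and let $\nabla_k$ be the gradient with respect to $\z_k$. A $1$-smooth function $h:\RR^r\to\RR$ is a chain of length $T$ if $\nabla_kh(\z)$ depends only on $(\z_{k-1},\z_k,\z_{k+1})$ for every $k$, and $\nabla_kh(\zero)=\zero$ for $k\ge2$.
\end{definition}
Blocks outside the range $1,\ldots,T$ are omitted, and the block sizes are arbitrary. After scaling, the hard functions in \citep{nesterov2004,carmon2020,carmon2021,hinder2020} are chains, as are direct sums of chains of equal length. The definition is narrower than the zero-chain property of \citet{carmon2020}, which allows distant blocks to interact.

\subsection{Recap of Upper and Lower Bounds}\label{sec.recap}
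\textbf{Upper bounds.} Suppose Assumption \ref{as.1} holds and $f$ is $\mu$-strongly convex. Katyusha~X \citep[Theorem 1]{allen2018} reduces $\EE[f(\x)-f(\x^*)]$ by a factor $\zeta\in(0,1)$ with expected complexity
\begin{align}\label{eq.katx}
	\cO\Big(\big(n+n^{3/4}\sqrt{L/\mu}\big)\ln\frac2\zeta\Big).
\end{align}
Without convexity, SPIDER \citep{fang2018} finds $\EE[\|\nabla f(\hat\x)\|^2]\le\epsilon$ with complexity $\cO(n+\sqrt nL\Delta/\epsilon)$, where $\Delta\ge f(\x_0)-f(\x^*)$. For $\mu$-PL functions, PAGE \citep{li2021page} has complexity $\tO(n+\sqrt nL/\mu)$. All three agree with \eqref{eq.rule}.

\textbf{Lower bounds.} \citet{zhou2019} prove bounds of the form \eqref{eq.rule} for convex and bounded nonconvex $f$, against linear-span algorithms. Their instances are $L$-smooth in mean square, but the individual components are only $\sqrt nL$-smooth. Under Assumption \ref{as.1}, \citet{peng2026} recently matched SPIDER and PAGE for all randomized algorithms. Theirs is the closest earlier work, and the idea of letting every component carry a weak trace of each hidden direction comes from it. Their construction uses specially designed nonconvex gates, so it does not apply to a prescribed hard function. For strongly convex $f$, the best bound under Assumption \ref{as.1} has remained of order $n+\sqrt{nL/\mu}$ \citep{woodworth2016}, as recorded by \citet{zhou2026}. For $n=1$, \citet{zhang2026} handle randomized algorithms on Hessian-Lipschitz functions, again with a construction specific to the class.

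\section{Bridge Full-Gradient and Finite-Sum Lower Bounds}
We first state the lifting theorem and then describe its construction. Proofs are in Appendix \ref{apdx.proofs}.

\subsection{The Lifting Theorem}
Two radial functions keep the instance smooth far from the origin. Fix a smooth $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Fix a smooth $\omega$ with $\omega=0$ on $[0,1]$, $0\le\omega''\le1$, and $\omega''=1$ on $[3/2,\infty)$. For a large absolute constant $C_0$, set
\begin{align*}
	\chi_R(\x):=\chi(\|\x\|/R),\qquad w_R(\x):=C_0R^2\,\omega(\|\x\|/R).
\end{align*}
The function $w_R$ is convex and nonnegative, and it vanishes on $\cB_R$.

\begin{theorem}\label{thm.lift}
For every integer $p\ge2$ there is a constant $C$ with the following property. Let $h:\RR^r\to\RR$ be a chain of length $T$ with $h(\zero)=0$. Let $m\in[1,n/2]$ be an integer, $\delta\in(0,1)$, and $R\ge\max\{1,\|\nabla h(\zero)\|\}$. Put $J:=\ln(nrR/\delta)$ and $\rho:=\delta/(9R\sqrt r)$, and suppose $T\ge CJ$. For all sufficiently large $d$, there is a distribution over matrices $\bO=[\bO_1,\ldots,\bO_T]\in\RR^{d\times r}$ with orthonormal columns and $C^\infty$ functions $f_1,\ldots,f_n$ such that:
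\begin{enumerate}
	\item[(i)] Assumption \ref{as.1} holds with $L=C\sqrt m\,J^2$, and $f$ is $C$-smooth.
	\item[(ii)] The average is $f=\chi_R\cdot(H+e)+w_R$, where
	\begin{align*}
		H(\x):=(\cS_\rho h)(\bO^\top\x)+\frac12\|\x-\bO\bO^\top\x\|^2
	\end{align*}
	and $\|\nabla^qe\|\le\delta$ on $\cB_{3R}$ for $0\le q\le p$. Outside $\cB_{2R}$, it holds that $\nabla^2f\succeq\bI$.
	\item[(iii)] The output of any algorithm making at most $mT/(CJ)$ IFO calls satisfies $\|\bO_T^\top\hat\x\|\le\delta\|\hat\x\|/R$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

On $\cB_R$, the average is a rotated copy of $h$, completed by a unit quadratic in the unused directions and perturbed slightly. Since $\cS_\rho h$ averages translates of $h$, it inherits all curvature bounds and Lipschitz constants of $h$. Since $R$ and $1/\delta$ enter only through $J$, they can be taken polynomially large. A property of $h$ therefore passes to $f$ whenever it tolerates a polynomially small perturbation and a distant convex wall.

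Part (iii) says that the last block of the chain is still essentially at its initial value. With $m=\lfloor n/2\rfloor$, each link costs $\tOm(n)$ calls, which is the price of a full gradient. Thus VR gives no speed-up on any chain once the components may have $\tO(\sqrt n)$ times the curvature of their average. Smaller values of $m$ give a cost of $\tOm(\min\{n,L^2\})$ per link.

\subsection{Gaussian Masking}\label{sec.mask}
Let $S:=\lceil\log_2(2R/\rho)\rceil=\cO(J)$ and $\rho_j:=2^{-j}R$ for $0\le j\le S$. With $G_t(\x,\y):=\exp\big(-\|\x-\y\|^2/(4t^2)\big)$, define the kernel
\begin{align}\label{eq.kernel}
	\Sigma(\x,\y):=2\sum_{j=0}^S\rho_j^4\,G_{\rho_j}(\x,\y)+2R^2\langle\x,\y\rangle\,G_R(\x,\y).
\end{align}
Let $Z_0,\ldots,Z_n$ be independent centered Gaussian fields on $\RR^d$ with covariance $\Sigma/d$, and put $\bar Z:=\frac1n\sum_{i\in[n]}Z_i$. Independently, let $\bU=[\bU_1,\ldots,\bU_T]\in\RR^{d\times r}$ have i.i.d.\ ${\cal N}(0,1/d)$ entries. Set
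\begin{align*}
	g(\z):=\cS_\rho h(\z)-\frac12\|\z\|^2-\langle\mathbf c,\z\rangle,\qquad \mathbf c:=\nabla\cS_\rho h(\zero)-\nabla h(\zero)
\end{align*}
so that $\nabla g(\zero)=\nabla h(\zero)$. The components are $f_i:=\chi_RF_i+w_R$, where
\begin{align}\label{eq.components}
	F_i(\x):=\frac12\|\x\|^2+g(\bU^\top\x)+\nu Z_0(\x)+\alpha\big(Z_i(\x)-\bar Z(\x)\big).
\end{align}
Here $\alpha:=40\sqrt{Sm}$, and $\nu$ is a polynomially small number fixed in the proof.

Each reply is dominated by the mask, so separating the chain from it should take about $\alpha^2$ calls. An algorithm has two ways to try to do better. It may call all components at one point, which cancels the last term of \eqref{eq.components}. The remaining field $\nu Z_0$ limits the resulting gain to a polynomial factor, and such a factor turns out to be worth only $\cO(J)$ links.

It may also take finite differences of one component. A second difference of gradients would cancel a quadratic mask and expose the nonlinear part of $h$. For this reason \eqref{eq.kernel} fluctuates at every scale between $\rho$ and $R$. To quantify the effect, let $\bv$ be a unit vector orthogonal to $\x$ and $\y$. Differentiating $\Sigma$ along $\bv$ in both arguments gives
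\begin{align}\label{eq.dkernel}
	\Sigma'(\x,\y):=\sum_{j=0}^S\rho_j^2\,G_{\rho_j}(\x,\y)+\big(2R^2+\langle\x,\y\rangle\big)G_R(\x,\y).
\end{align}
Let $\cH'$ be the reproducing kernel Hilbert space (RKHS) of $\Sigma'$. The squared norm of a vector-valued function is the sum of the squared norms of its coordinates. A signal is hard to detect when its values at the queried points can be reproduced by a function of small norm in $\cH'$.

\begin{lemma}\label{lem.interp}
Let $b:\RR^d\to\RR^s$ satisfy $\|b(\x)-b(\y)\|\le\|\bB(\x-\y)\|$ for some matrix $\bB$ and all $\x,\y$, and put $\phi:=\cS_{\rho_S}b$. Let $\bm\Pi$ be the orthogonal projector onto a subspace $\cV$, and let $X\subset\RR^d$ be any set of $N$ points. There exists $\psi\in(\cH')^s$ such that
\begin{align*}
	\psi=\zero\ \text{on }\cV,\qquad \psi(\x)=\phi(\x)-\phi(\bm\Pi\x)\ \text{for }\x\in X,\qquad \|\psi\|^2\le25\,SN\|\bB\|_F^2.
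\end{align*}
\end{lemma}
The bound depends neither on the dimensions nor on the distances between the points. It therefore covers finite differences of every order and width.

\section{Lower Bounds for (Non)Convex Problems}\label{sec.apps}
Lifting one two-parameter family of chains gives the following instances.

\begin{theorem}\label{thm.family}
Fix $p\ge2$. Let $K\ge1$ and $M\ge2$ be integers, and let $\ell,\beta>0$. Put $\tau:=\ell/K^2$ and $J:=\ln(nMK)$, and suppose $MK\ge CJ$. There is a distribution over instances satisfying Assumption \ref{as.1} with $L=C\sqrt n\,\ell J^2$ such that:
\begin{enumerate}
	\item[(i)] $f$ is $C\ell$-smooth, $C\tau$-bounded nonconvex, $(c\tau/M)$-PL, and $(c/M)$-quasar-convex. For $2\le q\le p$, the derivative $\nabla^qf$ is $C\tau\beta^{1-q}$-Lipschitz.
	\item[(ii)] $\|\x^*\|^2\le CM\beta^2$ and $f(\zero)-f(\x^*)\le CM\tau\beta^2$.
	\item[(iii)] With probability at least $0.9$, the output of any algorithm making at most $cnMK/J$ calls satisfies
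	\begin{align*}
		f(\hat\x)-f(\x^*)\ge cM\tau\beta^2\qquad\text{and}\qquad\|\nabla f(\hat\x)\|^2\ge c\tau^2\beta^2.
	\end{align*}
\end{enumerate}
When $M=2$, the average $f$ can in addition be made $c\tau$-strongly convex.
\end{theorem}

The corollaries share one convention. A task \textit{requires $P$ passes at smoothness $\ell$} if the following holds with $J:=\ln(n+P)$. Whenever $P\ge CJ$ and $L\ge C\sqrt n\,\ell J^2$, every algorithm making at most $cnP/J$ calls fails on some instance of the task that satisfies Assumption \ref{as.1} and has a $C\ell$-smooth average. The $\tOm$ bounds quoted below come from taking $\ell$ as large as this allows, namely $L/\sqrt n$ up to logarithms.

\subsection{Convex Case}
\begin{corollary}\label{cor.cvx}
Consider finding $\EE[\|\nabla f(\hat\x)\|^2]\le\epsilon$.
\begin{enumerate}
	\item[(a)] For $\mu$-strongly convex $f$ with $f(\x_0)-f(\x^*)\le\Delta$ and $\epsilon\le c\mu\Delta$, this requires $\sqrt{\ell/\mu}$ passes at smoothness $\ell$.
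	\item[(b)] For convex $f$ with $\|\x_0-\x^*\|\le D$, this requires $\sqrt{\ell D}/\epsilon^{1/4}$ passes at smoothness $\ell$.
\end{enumerate}
\end{corollary}
Part (a) gives $\tOm(n^{3/4}\sqrt{L/\mu})$ and matches \eqref{eq.katx}. Part (b) gives $\tOm(n^{3/4}\sqrt{LD}/\epsilon^{1/4})$. The single regularizer of \citet{li2019} attains this bound when Katyusha~X is the inner solver; see Appendix \ref{apdx.compare}.

\subsection{Nonconvex Case}
Quadratic instances cannot give the next three results, which use the freedom to lift a nonlinear chain.

\begin{corollary}\label{cor.ncvx}
(Bounded nonconvexity and higher-order smoothness.) Let $f$ be $\sigma$-bounded nonconvex with $f(\x_0)-f(\x^*)\le\Delta$, and let $\nabla^qf$ be $L_q$-Lipschitz for $2\le q\le p$, where $L_q=\infty$ is allowed. Put
\begin{align*}
	\bar\sigma:=\min\Big\{\sigma,\ \ell,\ \min_{2\le q\le p}L_q^{1/q}\epsilon^{(q-1)/(2q)}\Big\}.
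\end{align*}
If $\epsilon\le c\bar\sigma\Delta$, finding $\EE[\|\nabla f(\hat\x)\|^2]\le\epsilon$ requires $\sqrt{\ell\bar\sigma}\,\Delta/\epsilon$ passes at smoothness $\ell$.
\end{corollary}
Without higher-order conditions, the bound is $\tOm\big(\min\{n^{3/4}\sqrt{\sigma L},\sqrt nL\}\Delta/\epsilon\big)$. Recursive regularization attains the first branch, and SPIDER attains the second. If $f$ has a Lipschitz Hessian, the bound for small $\epsilon$ is $\tOm(n^{3/4}L^{1/2}L_2^{1/4}\Delta/\epsilon^{7/8})$. This is also the leading term in the method of \citet{agarwal2017}, which uses Hessian-vector products. The constants $L_q$ here refer to $f$ and not to its components.

\begin{corollary}\label{cor.pl}
(Gradient dominance.) Let $f$ be $\mu$-PL and $\sigma$-bounded nonconvex with $f(\x_0)-f(\x^*)\le\Delta$, and put $\bar\sigma:=\min\{\sigma,\ell\}$. If $\mu\le c\bar\sigma$ and $\epsilon\le c\mu\Delta$, finding $\EE[\|\nabla f(\hat\x)\|^2]\le\epsilon$ requires $\sqrt{\ell\bar\sigma}/\mu$ passes at smoothness $\ell$.
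\end{corollary}
The resulting bound $\tOm\big(\min\{n^{3/4}\sqrt{\sigma L},\sqrt nL\}/\mu\big)$ is attained by recursive regularization and PAGE. As $\sigma$ grows, it moves from the strongly convex rate \eqref{eq.katx} to the PL rate of \citet{peng2026}.

\begin{corollary}\label{cor.quasar}
(Quasar-convexity.) Let $f$ be $\gamma$-quasar-convex with $\|\x_0-\x^*\|\le D$. If $\gamma\le c$ and $\epsilon\le c\ell D^2$, finding $\EE[f(\hat\x)-f(\x^*)]\le\epsilon$ requires $\gamma^{-1}\sqrt{\ell D^2/\epsilon}$ passes at smoothness $\ell$.
\end{corollary}
This gives $\tOm(n^{3/4}\gamma^{-1}\sqrt{LD^2/\epsilon})$. The method of \citet{hinder2020} uses $\tO(\gamma^{-1}\sqrt{\ell D^2/\epsilon})$ full evaluations of an $\ell$-smooth function. It is therefore optimal among all IFO algorithms, up to logarithms, when $\ell\le L/\sqrt n$. We do not claim a matching upper bound for larger $\ell$.

\section{Conclusions}
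Lower bounds proved with a chain can be lifted to finite sums of individually smooth functions, with a factor $n$ more queries and a factor $\sqrt n$ more component curvature. Regularization makes the same exchange in the opposite direction, which explains why it is optimal across different classes. The lifting theorem leaves open whether its logarithmic losses are necessary, whether polynomial dimension suffices, and whether it extends to zero-chains with long-range interactions.

\begin{thebibliography}{99}\small
\bibitem[Adler and Taylor(2007)]{adler2007} R.~J. Adler and J.~E. Taylor. \textit{Random Fields and Geometry}. Springer, 2007.
\bibitem[Agarwal and Bottou(2015)]{agarwal2015} A.~Agarwal and L.~Bottou. A lower bound for the optimization of finite sums. In \textit{ICML}, 2015.
\bibitem[Agarwal et~al.(2017)]{agarwal2017} N.~Agarwal, Z.~Allen-Zhu, B.~Bullins, E.~Hazan, and T.~Ma. Finding approximate local minima faster than gradient descent. In \textit{STOC}, 2017.
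\bibitem[Allen-Zhu(2018)]{allen2018} Z.~Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.
\bibitem[Aronszajn(1950)]{aronszajn1950} N.~Aronszajn. Theory of reproducing kernels. \textit{Trans. Amer. Math. Soc.}, 68:337--404, 1950.
\bibitem[Bayati and Montanari(2011)]{bayati2011} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \textit{IEEE Trans. Inf. Theory}, 57:764--785, 2011.
\bibitem[Benning and D\"oring(2024)]{benning2024} F.~Benning and L.~D\"oring. Gradient span algorithms make predictable progress in high dimension. arXiv preprint, 2024.
\bibitem[Carmon et~al.(2020)]{carmon2020} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \textit{Math. Program.}, 184:71--120, 2020.
\bibitem[Carmon et~al.(2021)]{carmon2021} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points II: First-order methods. \textit{Math. Program.}, 185:315--355, 2021.
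\bibitem[Fang et~al.(2018)]{fang2018} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \textit{NeurIPS}, 2018.
\bibitem[Hinder et~al.(2020)]{hinder2020} O.~Hinder, A.~Sidford, and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \textit{COLT}, 2020.
\bibitem[Johnson and Zhang(2013)]{johnson2013} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \textit{NeurIPS}, 2013.
\bibitem[Li and Giannakis(2019)]{li2019} B.~Li and G.~B. Giannakis. Adaptive step sizes in variance reduction via regularization. arXiv:1910.06532, 2019.
\bibitem[Li et~al.(2021a)]{li2021minmax} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \textit{NeurIPS}, 2021.
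\bibitem[Li et~al.(2021b)]{li2021page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \textit{ICML}, 2021.
\bibitem[Lin et~al.(2015)]{lin2015} H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. In \textit{NeurIPS}, 2015.
\bibitem[Nesterov(2004)]{nesterov2004} Y.~Nesterov. \textit{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nguyen et~al.(2017)]{nguyen2017} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \textit{ICML}, 2017.
\bibitem[Peng et~al.(2026)]{peng2026} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem[Shalev-Shwartz(2016)]{shalev2016} S.~Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. In \textit{ICML}, 2016.
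\bibitem[Simchowitz et~al.(2018)]{simchowitz2018} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \textit{STOC}, 2018.
\bibitem[Vyb\'iral(2020)]{vybiral2020} J.~Vyb\'iral. A variant of Schur's product theorem and its applications. \textit{Adv. Math.}, 368, 2020.
\bibitem[Woodworth and Srebro(2016)]{woodworth2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \textit{NeurIPS}, 2016.
\bibitem[Yue et~al.(2023)]{yue2023} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak-{\L}ojasiewicz functions. In \textit{COLT}, 2023.
\bibitem[Zhang et~al.(2026)]{zhang2026} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
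\bibitem[Zhou and Gu(2019)]{zhou2019} D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. In \textit{ICML}, 2019.
\bibitem[Zhou(2026)]{zhou2026} Q.~Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
\end{thebibliography}

\newpage
\appendix
\begin{center}
{\large\bf Supplementary Document}
\end{center}

\section{Facts of Gaussian Fields and Kernels}\label{apdx.facts}

\textbf{Kernels} \citep{aronszajn1950}. If a kernel equals $\langle\Phi(\x),\Phi(\y)\rangle$ for a map $\Phi$ into a Hilbert space, then $\x\mapsto\langle a,\Phi(\x)\rangle$ has RKHS norm at most $\|a\|$. Multiplying a kernel by $t^2$ divides norms by $t$. If $\psi_j$ lies in the RKHS of the $j$-th term of a sum of kernels, then $\sum_j\psi_j$ has squared norm at most $\sum_j\|\psi_j\|^2$ in the RKHS of the sum.

\textbf{Suprema} \citep[Chapters 1 and 2]{adler2007}. Consider a centered Gaussian process $Y$ with variance at most $v^2$. Let $N(t)$ be the covering number of its index set in the $L^2$ metric of $Y$. Dudley's inequality gives $\EE\sup|Y|\le Cv+C\int_0^{2v}\sqrt{\ln N(t)}\,dt$. The Borell--TIS inequality gives $\Pr(\sup|Y|>\EE\sup|Y|+t)\le e^{-t^2/(2v^2)}$. A Gaussian field with $C^\infty$ covariance has a $C^\infty$ version.

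\textbf{Adaptive conditioning.} Let $W$ be an isonormal Gaussian process on a separable Hilbert space. Suppose finitely many values $W(a_1),W(a_2),\ldots$ are observed, where each $a_t$ is determined by the earlier observations. Conditionally on them, $W$ is Gaussian and $W(a)$ has variance $\|a\|^2-\|{\cal P}a\|^2$, where ${\cal P}$ projects onto the span of the $a_t$. This follows by induction, since $a_t$ is fixed once the past is given. The device is standard in the analysis of message passing \citep{bayati2011}, and \citet{benning2024} use it for optimization on Gaussian fields.

\textbf{Smoothing and linear maps.} If $t'\|\mathbf A\|\le t$, splitting a Gaussian vector into two independent parts gives
\begin{align}\label{eq.compose}
	(\cS_tb)(\mathbf A\x)=(\cS_{t'}\tilde b)(\x),\qquad \tilde b(\x):=\EE\Big[b\big(\mathbf A\x+(t^2\bI-t'^2\mathbf A\mathbf A^\top)^{1/2}\bm\xi\big)\Big].
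\end{align}

\begin{lemma}\label{lem.sup}
Let $Z$ be a centered Gaussian field with covariance $\Sigma/d$, and fix $q\ge0$. With probability tending to one as $d\to\infty$,
\begin{align*}
	\sup_{\x\in\cB_{3R}}\|\nabla^qZ(\x)\|\le C_q\sum_{j=0}^S\rho_j^{2-q}\sqrt{j+1}
\end{align*}
where $C_q$ depends only on $q$.
\end{lemma}
\begin{proof}
In law, $Z(\x)=\sqrt{2/d}\,\big[\sum_j\rho_j^2Y_j(\x/\rho_j)+R^2Y(\x/R)\big]$. Here $Y(\x)=\sum_{a=1}^dx_aY^{(a)}(\x)$, and all $Y_j$ and $Y^{(a)}$ are independent with covariance $G_1$.

We have $G_1(\x,\y)=\EE\cos\langle\bm\xi/\sqrt2,\x-\y\rangle$. Hence the derivative of $Y_j$ along unit vectors $\bv_1,\ldots,\bv_q$ has variance $\EE\prod_a\langle\bm\xi/\sqrt2,\bv_a\rangle^2\le C_q$. By the product rule, the same bound holds for $Y$ on $\cB_3$.

Consider the process $\nabla^qY_j(\x)[\bv_1,\ldots,\bv_q]$ on $\cB_{3\cdot2^j}\times\cB_1^q$. By the variance bounds of orders $q$ and $q+1$, its $L^2$ metric is at most $C_q$ times the Euclidean one. Thus $N(t)\le(1+C_q2^j/t)^{(q+1)d}$, and its expected supremum is at most $C_q\sqrt{d(j+1)}$. The field $Y$ is treated like $Y_0$. Summing proves the claim in expectation. The derivatives of $Z$ have variance $\cO(1/d)$ for fixed $R$ and $S$, so Borell--TIS completes the proof after doubling $C_q$.
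\end{proof}

\section{Missing Proofs}\label{apdx.proofs}

\subsection{Proof of Lemma \ref{lem.interp}}
We start with a single scale. For constant $b$, the next lemma is an instance of the Schur product inequality of \citet{vybiral2020}, which suggested the argument.

\begin{lemma}\label{lem.one}
Let $b:\RR^d\to\RR^s$ be measurable with $\|b(\x)\|\le a$ everywhere, and let $X$ be a set of $N$ points. There is a function $\psi$, with coordinates in the RKHS of $G_t$, such that $\psi=\cS_tb$ on $X$ and $\|\psi\|^2\le Na^2$.
\end{lemma}
\begin{proof}
Let $\varphi_\x\in L^2(\RR^d)$ be the square root of the density of ${\cal N}(\x,t^2\bI)$. Then
\begin{align*}
	\langle\varphi_\x,\varphi_\y\rangle^2=G_t(\x,\y)\qquad\text{and}\qquad\cS_tb_l(\x)=\langle\varphi_\x,b_l\varphi_\x\rangle.
\end{align*}
Let ${\cal P}$ project onto $\mathrm{span}\{\varphi_\x:\x\in X\}$. View $b_l$ as a multiplication operator, and put $A_l:={\cal P}b_l{\cal P}$ and $\psi_l(\x):=\langle\varphi_\x,A_l\varphi_\x\rangle$. Then $\psi=\cS_tb$ on $X$.

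The map $\x\mapsto\varphi_\x\otimes\varphi_\x$ is a feature map for $G_t$, so $\|\psi_l\|$ is at most the Hilbert--Schmidt norm of $A_l$. If $\{\eta_k\}$ is an orthonormal basis of the range of ${\cal P}$, it has at most $N$ elements, and
\begin{align*}
	\|\psi\|^2\le\sum_k\sum_l\|b_l\eta_k\|_{L^2}^2=\sum_k\int\|b\|^2\eta_k^2\le Na^2. \tag*{\qedhere}
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.interp}]
Decompose $\phi=\cS_Rb+\sum_{j=1}^S\phi_j$, where
\begin{align*}
	\phi_j:=\cS_{\rho_j}b-\cS_{2\rho_j}b=\cS_{\rho_j}\big(b-\cS_{\sqrt3\rho_j}b\big).
\end{align*}
The function in parentheses is bounded by $\sqrt3\rho_j\EE\|\bB\bm\xi\|\le\sqrt3\rho_j\|\bB\|_F$. By \eqref{eq.compose}, the difference $\phi_j-\phi_j\circ\bm\Pi$ is the $\cS_{\rho_j}$-smoothing of a function bounded by $2\sqrt3\rho_j\|\bB\|_F$. Lemma \ref{lem.one} gives an interpolant $\tilde\psi_j$ of this difference on $X\cup\bm\Pi X$. Its squared norm for the kernel $\rho_j^2G_{\rho_j}$ is at most $24N\|\bB\|_F^2$, and it vanishes on $\bm\Pi X$.

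For $\y\in\cV$, we have $G_{\rho_j}(\x,\y)=G_{\rho_j}(\x,\bm\Pi\x)\,G_{\rho_j}(\bm\Pi\x,\y)$. Thus the projection of $G_{\rho_j}(\x,\cdot)$ onto the closed span of $\{G_{\rho_j}(\y,\cdot):\y\in\cV\}$ is $G_{\rho_j}(\x,\bm\Pi\x)\,G_{\rho_j}(\bm\Pi\x,\cdot)$. Projecting $\tilde\psi_j$ onto the orthogonal complement of this span therefore gives
\begin{align*}
	\psi_j(\x):=\tilde\psi_j(\x)-G_{\rho_j}(\x,\bm\Pi\x)\,\tilde\psi_j(\bm\Pi\x).
\end{align*}
This function vanishes on $\cV$, agrees with $\tilde\psi_j$ on $X$, and has no larger norm.

It remains to treat $\cS_Rb$. The Jacobian $b'$ exists almost everywhere and satisfies $\|b'\|_F\le\|\bB\|_F$. Moreover,
\begin{align*}
	\cS_Rb(\x)-\cS_Rb(\bm\Pi\x)=\mathbf M(\x)(\bI-\bm\Pi)\x,\qquad \mathbf M(\x):=\int_0^1(\cS_Rb')\big(\bm\Pi\x+t(\bI-\bm\Pi)\x\big)\,dt.
\end{align*}
By \eqref{eq.compose}, $\mathbf M$ is the $\cS_R$-smoothing of a function with Frobenius norm at most $\|\bB\|_F$. Let $\tilde{\mathbf M}$ be its interpolant on $X$ from Lemma \ref{lem.one}, and put $\psi_0(\x):=\tilde{\mathbf M}(\x)(\bI-\bm\Pi)\x$. Then $\psi_0$ vanishes on $\cV$. Tensoring a feature map of $G_R$ with $\x$ shows that its squared norm for the kernel $\langle\x,\y\rangle G_R$ is at most $N\|\bB\|_F^2$.

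The kernels used are distinct terms of \eqref{eq.dkernel}. Hence $\psi:=\sum_{j=0}^S\psi_j$ has the required values and satisfies $\|\psi\|^2\le(24S+1)N\|\bB\|_F^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lift}}
Use the construction of Section \ref{sec.mask} with $\nu:=\delta\rho_S^p/(C'S^2R^2)$, where $C'$ is a large constant depending on $p$. Since $\rho/4<\rho_S\le\rho/2$, we have $\ln(1/\nu)=\cO(J)$. All limits below are for $d\to\infty$ with the other parameters fixed.

\textbf{Step 1: regularity.} Put $\bO:=\bU(\bU^\top\bU)^{-1/2}$. Both $\|\bU^\top\bU-\bI\|$ and $\|\bU-\bO\|$ tend to zero in probability. Averaging \eqref{eq.components} gives $\frac1n\sum_iF_i=H+e$, with
\begin{align*}
	e(\x)=\Big[g\big((\bU^\top\bU)^{1/2}\bO^\top\x\big)-g(\bO^\top\x)\Big]-\langle\mathbf c,\bO^\top\x\rangle+\nu Z_0(\x).
\end{align*}
With probability tending to one, each of these three terms has all derivatives of orders $0,\ldots,p$ bounded by $\delta/3$ on $\cB_{3R}$. For the first term, this holds because $g$ is a fixed $C^\infty$ function on $\RR^r$. For the second, it follows from $\|\mathbf c\|\le\rho\sqrt r=\delta/(9R)$. For the third, it follows from Lemma \ref{lem.sup} and the choice of $\nu$.

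Lemma \ref{lem.sup} also gives $|Z_i|\le CR^2$, $\|\nabla Z_i\|\le CR$, and $\|\nabla^2Z_i\|\le CS^{3/2}$ on $\cB_{3R}$ for all $i$. Let ${\cal E}$ be the event that all these bounds hold and $\|\bU-\bO\|\le\delta/(2R)$. Then $\Pr({\cal E})\to1$. The distribution in the theorem is the construction conditioned on ${\cal E}$.

On ${\cal E}$, the derivatives of $H+e$ of order $q\le2$ are $\cO(R^{2-q})$ on $\cB_{3R}$, and those of $\chi_R$ are $\cO(R^{-q})$. Hence $\|\nabla^2(\chi_R(H+e))\|$ is bounded by an absolute constant. We have $\zero\preceq\nabla^2w_R\preceq C_0\bI$ everywhere, and $\nabla^2w_R\succeq(C_0/4)\bI$ outside $\cB_{2R}$. For large $C_0$ this proves (ii) and the smoothness of $f$. In the same way $\|\nabla^2(\chi_RZ_i)\|\le CS^{3/2}$. Therefore $\|\nabla^2f_i\|\le C(1+\alpha S^{3/2})\le C\sqrt m\,J^2$, which proves (i).

\textbf{Step 2: the posterior.} We now work without conditioning on ${\cal E}$. From here on, $C$ is the constant in the statement of the theorem. Fix the seed of the algorithm. Append its output as a further query, and pad the queries $(i_t,\x_t)$ to $Q:=Bm$ in total, where
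\begin{align*}
	B:=\lfloor T/(CJ)\rfloor+1\le2T/(CJ).
\end{align*}
Group them into $B$ rounds of $m$ queries. Let $\cV_b$ be the span of the query points in rounds $1,\ldots,b$, with projector $\bm\Pi_b$ and $\cV_0=\{\zero\}$. We track the overlaps
\begin{align*}
	p_k(b):=\EE\big[\|\bU_k^\top\bm\Pi_b\|_F^2\big]\le r.
\end{align*}
A recursion for such overlaps was used by \citet{simchowitz2018} for matrix-vector queries.

Strengthen the oracle so that it first reveals $\bU^\top\x_t$, and then $F_{i_t}(\x_t)$ and $\nabla F_{i_t}(\x_t)$. These determine the true reply. Once $\bU^\top\x_t$ is known, the rest of the reply is affine in $(\bU,Z_0,\ldots,Z_n)$ with known coefficients, however nonlinear $g$ is.

To make this explicit, let $\cH$ be the RKHS of $\Sigma$ and put $\Phi(\x):=\Sigma(\x,\cdot)$. Take an isonormal process $W$ on $(\RR^d\otimes\RR^r)\oplus(\RR^{n+1}\otimes\cH)$, and realize the construction through
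\begin{align*}
	\sqrt d\,\bv^\top\bU\z=W(\bv\otimes\z),\qquad \sqrt d\sum_{j=0}^na_jZ_j(\x)=W(\mathbf a\otimes\Phi(\x)).
\end{align*}
Let $\mathbf a_i\in\RR^{n+1}$ be the coefficient vector of $\nu Z_0+\alpha(Z_i-\bar Z)$. Query $t$ observes $W$ on the finite-dimensional space spanned by
\begin{align}\label{eq.generators}
	\x_t\otimes\z,\qquad \mathbf a_{i_t}\otimes\Phi(\x_t),\qquad \Lambda_t(\bv):=\bv\otimes\nabla g(\bU^\top\x_t)+\mathbf a_{i_t}\otimes\partial_\bv\Phi(\x_t)
\end{align}
for $\z\in\RR^r$ and $\bv\in\RR^d$.

Fix a round $b$. Let $\cF$ be the information at its end, and let ${\cal P}$ project onto the span of \eqref{eq.generators} over $t\le bm$. Let $\bu$ be column $l$ of $\bU$, and let $\mathbf e_l$ be the corresponding coordinate vector of $\RR^r$. Adaptive conditioning and the law of total variance give
\begin{align*}
	\EE\big\|\EE[\bu\mid\cF]\big\|^2=\frac1d\,\EE\sum_\bv\|{\cal P}(\bv\otimes\mathbf e_l)\|^2
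\end{align*}
where $\bv$ runs over an orthonormal basis of $\RR^d$. The sum is a trace, so the basis may be chosen to contain a basis of $\cV_b$. Furthermore, $\bm\Pi_b$ is $\cF$-measurable with rank at most $Q$, and the conditional covariance of $\bu$ is at most $\bI/d$. It follows that
\begin{align}\label{eq.overlap}
	\EE\|\bm\Pi_b\bu\|^2\le\frac Qd+\EE\big\|\EE[\bu\mid\cF]\big\|^2\le\frac{2Q}d+\EE\sup_{\bv\perp\cV_b,\ \|\bv\|=1}\|{\cal P}(\bv\otimes\mathbf e_l)\|^2.
\end{align}

\textbf{Step 3: reduction to interpolation.} Fix a unit vector $\bv\perp\cV_b$. The kernel $\Sigma$ is invariant under reflection in the hyperplane $\bv^\perp$. Hence $\langle\partial_\bv\Phi(\x),\Phi(\y)\rangle=0$ for all $\x,\y\in\bv^\perp$. Differentiating in $\y$ gives $\langle\partial_\bv\Phi(\x),\partial_{\bv'}\Phi(\y)\rangle=0$ for $\bv'\perp\bv$.

Consequently, $\bv\otimes\mathbf e_l$ and all $\Lambda_t(\bv)$ are orthogonal to the first two types of vectors in \eqref{eq.generators}, and to every $\Lambda_{t'}(\bv')$ with $\bv'\perp\bv$. So ${\cal P}(\bv\otimes\mathbf e_l)$ is the projection of $\bv\otimes\mathbf e_l$ onto $\mathrm{span}\{\Lambda_t(\bv):t\le bm\}$.

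Suppose that $\theta=(\theta_0,\ldots,\theta_n)\in(\cH')^{n+1}$ satisfies
\begin{align}\label{eq.match}
	\nu\theta_0(\x_t)+\alpha\Big(\theta_{i_t}(\x_t)-\frac1n\sum_{j\in[n]}\theta_j(\x_t)\Big)=\partial_lg(\bU^\top\x_t),\qquad t\le bm.
\end{align}
Then, for any scalars $\lambda_t$,
\begin{align*}
	\Big\langle\bv\otimes\mathbf e_l,\sum_t\lambda_t\Lambda_t(\bv)\Big\rangle
	=\sum_t\lambda_t\,\partial_lg(\bU^\top\x_t)
	\stackrel{(a)}{=}\Big\langle\theta,\sum_t\lambda_t\,\mathbf a_{i_t}\otimes\Sigma'(\x_t,\cdot)\Big\rangle
	\stackrel{(b)}{\le}\|\theta\|\,\Big\|\sum_t\lambda_t\Lambda_t(\bv)\Big\|
\end{align*}
where (a) is \eqref{eq.match} with the reproducing property; and (b) uses Cauchy--Schwarz and $\langle\partial_\bv\Phi(\x_t),\partial_\bv\Phi(\x_{t'})\rangle=\Sigma'(\x_t,\x_{t'})$. Therefore
\begin{align}\label{eq.dual}
	\|{\cal P}(\bv\otimes\mathbf e_l)\|\le\|\theta\|.
\end{align}
This holds for each outcome separately, so $\theta$ may depend on $\bU$ and on the entire transcript.

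\textbf{Step 4: the interpolant.} Fix $k\ge2$ and suppose $\|\bU\|\le2$. We solve \eqref{eq.match} for all columns $l$ of block $k$ at once, using vector-valued functions. Put
\begin{align*}
	\phi_b(\x):=\nabla_kg(\bU^\top\bm\Pi_b\x),\qquad o_k(b):=\sum_{|j-k|\le1}\|\bU_j^\top\bm\Pi_b\|_F^2.
\end{align*}
The map $\nabla_kg$ is the $\cS_\rho$-smoothing of $\z\mapsto\nabla_kh(\z)-\z_k-\mathbf c_k$. By Definition \ref{def.chain}, the latter is a $2$-Lipschitz function of $(\z_{k-1},\z_k,\z_{k+1})$ alone. Since $\rho_S\|\bU\|\le\rho$, identity \eqref{eq.compose} shows that $\phi_b$ meets the hypothesis of Lemma \ref{lem.interp} with
\begin{align*}
	\bB=2[\bU_{k-1},\bU_k,\bU_{k+1}]^\top\bm\Pi_b,\qquad\|\bB\|_F^2=4o_k(b).
\end{align*}
Also $\phi_b(\zero)=\nabla_kh(\zero)=\zero$, and $\phi_b\circ\bm\Pi_{b-1}=\phi_{b-1}$.

First apply Lemma \ref{lem.interp} to $\phi_{b-1}$ with $\cV=\{\zero\}$. This gives $\psi_0$ that equals $\phi_{b-1}$ at all $bm$ query points and satisfies $\|\psi_0\|^2\le100SQ\,o_k(b-1)$.

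Next let $I$ be the set of components queried in round $b$, and let $N_i$ count the queries to $i$ in that round. For $i\in I$, apply the lemma to $\phi_b$ with $\cV=\cV_{b-1}$. This gives $\psi_i$ that vanishes on $\cV_{b-1}$, equals $\phi_b-\phi_{b-1}$ at those $N_i$ queries, and satisfies $\|\psi_i\|^2\le100SN_i\,o_k(b)$. Define
\begin{align*}
	\theta_0:=\frac{\psi_0}\nu,\qquad \theta_i:=\frac{\psi_i}\alpha\quad(i\in I),\qquad \theta_j:=-\frac{\sum_{i\in I}\psi_i}{\alpha(n-|I|)}\quad(j\in[n]\setminus I).
\end{align*}
The functions $\theta_1,\ldots,\theta_n$ sum to zero and vanish on $\cV_{b-1}$. The left side of \eqref{eq.match} is thus $\phi_{b-1}(\x_t)$ for queries before round $b$, and $\phi_b(\x_t)$ for queries in round $b$. In both cases it equals $\nabla_kg(\bU^\top\x_t)$, as required. Since $|I|\le m\le n-|I|$, Cauchy--Schwarz gives $\sum_{j\in[n]\setminus I}\|\theta_j\|^2\le\sum_{i\in I}\|\theta_i\|^2$. With $\Gamma:=100SQ/\nu^2$, we obtain
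\begin{align}\label{eq.theta}
	\|\theta\|^2\le\Gamma\,o_k(b-1)+\frac{200Sm}{\alpha^2}\,o_k(b)=\Gamma\,o_k(b-1)+\frac18\,o_k(b).
\end{align}

\textbf{Step 5: the recursion.} Sum \eqref{eq.overlap} over the columns of block $k$. Use \eqref{eq.dual} and \eqref{eq.theta} when $\|\bU\|\le2$, and $\|{\cal P}(\bv\otimes\mathbf e_l)\|\le1$ otherwise. For $k\ge2$, this yields
\begin{align*}
	p_k(b)\le\eta+\frac18\sum_{|j-k|\le1}p_j(b)+\Gamma\sum_{|j-k|\le1}p_j(b-1),\qquad \eta:=r\Big(\frac{2Q}d+\Pr(\|\bU\|>2)\Big).
\end{align*}
Take $d$ so large that $2^{T+1}\eta\le r$, and put $A(b):=\sum_{k=1}^T2^kp_k(b)$. Multiplying by $2^k$, summing, and using $p_1(b)\le r$ gives
\begin{align*}
	A(b)\le3r+\frac12A(b)+4\Gamma A(b-1).
\end{align*}
Since $A(0)=0$ and $\Gamma\ge1$, induction gives $A(B)\le6r(9\Gamma)^B$.

Now $Q\le nr$, so $\ln\Gamma=\cO(J)$ with a constant independent of $C$. Because $B\le2T/(CJ)$ and $T\ge CJ$, a sufficiently large $C$ ensures
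\begin{align*}
	p_T(B)\le6r\,2^{-T}(9\Gamma)^B\le2^{-T/2}\le\frac1{100}\Big(\frac\delta{2R}\Big)^2.
\end{align*}
As $\hat\x\in\cV_B$, Markov's inequality gives $\|\bU_T^\top\hat\x\|\le\delta\|\hat\x\|/(2R)$ with probability at least $0.99$. This holds for every seed. On ${\cal E}$, replacing $\bU_T$ by $\bO_T$ adds at most $\delta\|\hat\x\|/(2R)$. Once $\Pr({\cal E})\ge1/2$, the conditional failure probability is at most $0.02$. No requirement on $d$ depended on the algorithm, so (iii) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm.family}}
It suffices to treat $\ell=\beta=1$, since the general case follows by passing to $\ell\beta^2f_i(\x/\beta)$. The chain uses a variant of the potential in \citep{carmon2021,hinder2020}. Its variables are joined by quadratic paths as in \citep{li2021minmax}. A related block construction for higher-order smoothness is discussed in \citep[Section 2]{peng2026}.

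\textbf{Step 1: a short chain.} Let $\Upsilon(t):=t^2/2-2t+2\arctan t$, so that $\Upsilon'(t)=t(1-t)^2/(1+t^2)$. We have $|\Upsilon''|\le3$, and each higher derivative is bounded. Also $ct^2\le\Upsilon(t)\le Ct^2$ and $t\Upsilon'(t)\ge0$ for all $t$, while $t\Upsilon'(t)\ge t^2/5$ for $t\notin(1/2,2)$. For $\y\in\RR^M$, with $y_0:=0$, define
\begin{align*}
	\Psi(\y):=\sum_{j=1}^M\Big[\frac12(y_j-y_{j-1})^2+\Upsilon(y_j)\Big].
\end{align*}
Then $c\|\y\|^2\le\Psi(\y)\le C\|\y\|^2$. We claim that
\begin{align}\label{eq.short}
	\langle\nabla\Psi(\y),\y\rangle\ge\max\Big\{\frac{\|\y\|^2-4M}5,\ \frac cM\|\y\|^2\Big\},\qquad\|\nabla\Psi(\y)\|^2\ge\frac cM\|\y\|^2.
\end{align}
Put $t_j:=y_j-y_{j-1}$ and $t_{M+1}:=0$. The identity $\langle\nabla\Psi,\y\rangle=\sum_j[t_j^2+y_j\Upsilon'(y_j)]$ gives the bound $(\|\y\|^2-4M)/5$. If all $y_j\le1/2$, it gives $\langle\nabla\Psi,\y\rangle\ge\|\y\|^2/5$, and \eqref{eq.short} follows.

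Otherwise, let $j$ be the first index with $y_j\ge1/4$. Then $t_j>0$, and either $t_j\ge1/4$ or $y_j\in[1/4,1/2]$. In both cases $\langle\nabla\Psi,\y\rangle\ge1/80$ and $t_j+\Upsilon'(y_j)\ge1/20$. Hence $\|\y\|^2\le(5+320M)\langle\nabla\Psi,\y\rangle$, which proves the first part of \eqref{eq.short}.

For the second part, suppose $\|\nabla\Psi\|\le10^{-4}$. For $j\le l\le M$,
\begin{align*}
	t_{l+1}=t_j+\sum_{i=j}^l\big(\Upsilon'(y_i)-\partial_i\Psi\big).
\end{align*}
If $t_{j+1},\ldots,t_l\ge1/40$, then $y_{j+1},\ldots,y_l$ are positive and at most $80$ of them are below $2$. The others contribute positive terms to the sum. Thus $t_{l+1}\ge1/20-81\cdot10^{-4}\ge1/40$. Induction gives $t_{M+1}\ge1/40$, a contradiction. So $\|\nabla\Psi\|>10^{-4}$. Finally, $\|\y\|^2\le5\|\nabla\Psi\|\|\y\|+4M$ implies $\|\y\|^2\le25\|\nabla\Psi\|^2+8M\le CM\|\nabla\Psi\|^2$.

For the strongly convex version, take $M=2$ and $\Upsilon\equiv0$. Then $\Psi$ is a fixed positive definite quadratic, and the same inequalities for $\Psi$ hold.

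\textbf{Step 2: stretching the chain.} Use coordinates $z_0,\ldots,z_{(M-1)K}$, and call an index a hub if it is a multiple of $K$. Put $s_l:=1-z_l$ at hubs and $s_l:=1-\sqrt Kz_l$ elsewhere. Define $h:=\bar h-\bar h(\zero)$, where
\begin{align*}
	8\bar h(\z):=\frac{s_0^2}{2K^2}+\frac1{2K}\sum_{l=1}^{(M-1)K}(s_l-s_{l-1})^2+\frac1{K^2}\sum_{j=1}^M\Upsilon(s_{(j-1)K}).
\end{align*}
The middle sum contributes Hessian norm at most $4$, and the other terms together contribute at most $4$. Only neighboring coordinates interact. As $\Upsilon'(1)=0$, the gradient $\nabla h(\zero)$ is supported on $z_0$.

Make each coordinate $l<\lfloor M/2\rfloor K$ its own block, and merge the rest into a last block. Then $h$ is a chain of length $T\ge MK/3$. Its minimizer $\z^*$ is given by $s_l=0$ for all $l$. It satisfies $\|\z^*\|^2\le2M$, and its last block has squared norm at least $M/2$. Furthermore, $\bar h(\zero)\le CM/K^2$, $\nabla^2h\succeq-CK^{-2}\bI$, and $\|\nabla^qh\|\le C/K^2$ for $3\le q\le p+1$.

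Put $y_j:=s_{(j-1)K}$. Let $\sqrt K\zeta_l$ be the difference between $s_l$ and the linear interpolation of the hub values, so that $\zeta_l=0$ at hubs. Then
\begin{align*}
	8\bar h(\z)=\frac{\Psi(\y)}{K^2}+\frac12\sum_l(\zeta_l-\zeta_{l-1})^2.
\end{align*}
By Cauchy--Schwarz on each segment, the last quadratic form is at least $\|\bm\zeta\|^2/(2K^2)$. The interpolated values away from the hubs have squared norm at most $K\|\y\|^2$. Hence the linear map $(\y,\bm\zeta)\mapsto\z^*-\z$ and its inverse have norm at most $2$.

For $\bO$ with orthonormal columns, set $H_0(\x):=\bar h(\bO^\top\x)+\frac12\|\x-\bO\bO^\top\x\|^2$ and $\x^\circ:=\bO\z^*$. Combining this change of variables with \eqref{eq.short} gives
\begin{gather}
	H_0(\x)\ge\frac c{K^2}\|\x-\x^\circ\|^2,\qquad\|\nabla H_0(\x)\|^2\ge\frac c{MK^2}H_0(\x),\label{eq.H1}\\
	\langle\nabla H_0(\x),\x-\x^\circ\rangle\ge\max\Big\{\frac cMH_0(\x),\ cH_0(\x)-\frac{CM}{K^2}\Big\}.\label{eq.H2}
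\end{gather}
In the strongly convex version, $\nabla^2H_0\succeq cK^{-2}\bI$ as well.

\textbf{Step 3: lifting.} Apply Theorem \ref{thm.lift} with derivative order $p+1$, $m=\lfloor n/2\rfloor$, $R=C_1MK^2$, and $\delta=c_1(MK)^{-4}$, where $C_1$ is large and $c_1$ is small. The logarithm in that theorem is of order $\ln(nMK)$. On $\cB_{2R}$,
\begin{align*}
	f=H_0-\bar h(\zero)+E+w_R,\qquad |E|\le C\delta,\quad\|\nabla^2E\|\le C\delta
\end{align*}
where $E$ collects $e$ and the smoothing error. Outside $\cB_{2R}$, we have $\nabla^2f\succeq\bI$. This proves the claims on bounded nonconvexity and strong convexity. For $3\le q\le p+1$, the product rule in Theorem \ref{thm.lift}(ii) gives $\|\nabla^qf\|\le C(K^{-2}+\delta+R^{-1})\le C/K^2$.

Let $\x^*$ minimize $f$ over $\cB_{2R}$. Comparing with $\x^\circ$ and using \eqref{eq.H1} gives $\|\x^*-\x^\circ\|\le CK\sqrt\delta\le1/4$. Thus $\x^*\in\cB_{R/2}$ and $\nabla f(\x^*)=\zero$. Write $\bu:=\x-\x^*$, $F:=f-f(\x^*)$, and $\tilde H(\x):=H_0(\x^\circ+\bu)$. On $\cB_{2R}$,
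\begin{align*}
	F=\tilde H+\tilde E+w_R,\qquad\tilde E(\x^*)=0,\quad\nabla\tilde E(\x^*)=\zero,\quad\|\nabla^2\tilde E\|\le C\sqrt\delta
\end{align*}
where the last bound uses $\|\nabla^3H_0\|\le C/K^2$. By \eqref{eq.H1},
\begin{align*}
	|\tilde E|+|\langle\nabla\tilde E,\bu\rangle|\le\frac{C\sqrt{c_1}}{M^2}\,\tilde H,\qquad\|\nabla\tilde E\|^2\le\frac{Cc_1}{M^4K^2}\,\tilde H.
\end{align*}
Convexity of $w_R$ gives $\langle\nabla w_R,\bu\rangle\ge w_R\ge0$. For small $c_1$, inequalities \eqref{eq.H1} and \eqref{eq.H2} now imply
\begin{align}\label{eq.F}
	F\ge\frac c{K^2}\|\bu\|^2,\qquad\langle\nabla f,\bu\rangle\ge\frac cMF
\end{align}
on $\cB_{2R}$. On $\cB_R$, where $w_R=0$, they also imply $\|\nabla f\|^2\ge cF/(MK^2)$. On $\cB_{2R}\setminus\cB_R$, we have $\tilde H\ge cR^2/K^2$. For large $C_1$, the second branch of \eqref{eq.H2} then gives the stronger bound $\langle\nabla f,\bu\rangle\ge cF$, where we may assume $c\le1$.

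Consider a ray $\varphi(t):=F(\x^*+t\bv)$ with $\|\bv\|=1$, and let $t_0$ be the time it leaves $\cB_{2R}$. For $t\ge t_0$, we have $\varphi''\ge1$ and $\varphi'\ge0$. Hence $t\varphi'-c\varphi$ is nondecreasing there, and $\varphi(t)\ge\varphi(t_0)+(t-t_0)^2/2$. So \eqref{eq.F} holds on all of $\RR^d$, and $\langle\nabla f,\bu\rangle\ge cF$ holds everywhere outside $\cB_R$. In that region $\|\nabla f\|^2\ge cF^2/\|\bu\|^2\ge cF/K^2$. Thus $\x^*$ is the global minimizer, and (i) is proved. Part (ii) follows from $\|\x^*-\x^\circ\|\le1/4$ and $F(\zero)\le\bar h(\zero)+C\delta$.

For (iii), suppose $\|\bO_T^\top\hat\x\|\le\delta\|\hat\x\|/R$. If $\hat\x\in\cB_R$, comparing last blocks gives $\|\hat\x-\x^*\|\ge\sqrt{M/2}-\delta-1/4$. Otherwise $\|\hat\x-\x^*\|\ge R/2$. In either case $\|\hat\x-\x^*\|^2\ge cM$. Then \eqref{eq.F} gives $F(\hat\x)\ge cM/K^2$, and the PL inequality gives $\|\nabla f(\hat\x)\|^2\ge c/K^4$. \hfill$\square$

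\subsection{Proofs of the Corollaries}
In each case we choose the parameters of Theorem \ref{thm.family} so that the instances belong to the class, $MK$ is within constant factors of the stated number of passes, and the error in part (iii) is at least $2\epsilon$. The expected error is then at least $1.8\epsilon$ on some instance. The restrictions in the corollaries ensure $K\ge1$ and $M\ge2$. Recall that $\tau=\ell/K^2$.

For Corollary \ref{cor.cvx}, use the strongly convex version with $M=2$. In (a), take $K=\lfloor c\sqrt{\ell/\mu}\rfloor$ and $\beta^2=c\Delta/\tau$. The squared gradient is then at least $c\mu\Delta$. In (b), take $\beta=cD$ and $K=\lfloor c\sqrt{\ell D}/\epsilon^{1/4}\rfloor$, so that $\tau\beta$ is a large multiple of $\sqrt\epsilon$.

For Corollary \ref{cor.ncvx}, take $K=\lceil C\sqrt{\ell/\bar\sigma}\rceil$, so that $\tau$ is a small multiple of $\bar\sigma$. Then take $\beta=C\sqrt\epsilon/\tau$ and $M=\lfloor c\tau\Delta/\epsilon\rfloor$. The Lipschitz constant of $\nabla^qf$ is at most $C\tau^q\epsilon^{(1-q)/2}\le L_q$.

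For Corollary \ref{cor.pl}, take $K=\lceil C\sqrt{\ell/\bar\sigma}\rceil$, $M=\lfloor c\tau/\mu\rfloor$, and $\beta^2=c\Delta/(M\tau)$. The squared gradient is at least $c\tau\Delta/M\ge c\mu\Delta$.

For Corollary \ref{cor.quasar}, take $M=\lfloor c/\gamma\rfloor$, $\beta^2=cD^2/M$, and $K=\lfloor c\sqrt{\ell D^2/\epsilon}\rfloor$. The objective gap is at least $c\ell D^2/K^2\ge2\epsilon$.

The bounds also hold for the expected number of calls, after dividing by $10$. Indeed, such an algorithm exceeds the original budget with probability at most $0.1$. Its error is therefore at least $2\epsilon$ with probability at least $0.8$. \hfill$\square$

\section{Comparison with \citep{li2019}}\label{apdx.compare}
The regularization schemes of \citet{li2019} match Corollaries \ref{cor.cvx}--\ref{cor.pl} in the regimes below when their subproblems are solved at the cost \eqref{eq.katx}. For a strongly convex surrogate, the objective gap and the squared gradient norm are interchangeable at the price of a logarithm of the condition number.

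\textbf{Convex case:} For $\tilde f:=f+\frac\mu2\|\cdot-\x_0\|^2$, the proof of their Theorem 1 shows that
\begin{align*}
	\|\nabla f(\x)\|^2\le6\|\nabla\tilde f(\x)\|^2+12\mu^2\|\x_0-\x^*\|^2.
\end{align*}
Taking $\mu=\sqrt\epsilon/(5D)$ gives complexity $\tO(n+n^{3/4}\sqrt{LD}/\epsilon^{1/4})$.

\textbf{Nonconvex case:} Let $\sigma\le L/\sqrt n$, and use the surrogates $\tilde f_s:=f+\sigma\|\cdot-\tilde\x_{s-1}\|^2$. Suppose each subproblem reduces $\EE\|\nabla\tilde f_s\|^2$ by a factor $\varrho<1$. The first inequality of their Theorem 4 uses nothing else about the solver. After $N$ subproblems, it bounds the expected squared gradient at a uniformly chosen iterate by
\begin{align*}
	\frac{\varrho\|\nabla f(\x_0)\|^2+4\sigma\Delta}{(1-\varrho)N}.
\end{align*}
With $\varrho=\sigma/(2L)$ and $\|\nabla f(\x_0)\|^2\le2L\Delta$, it suffices to take $N=\lceil10\sigma\Delta/\epsilon\rceil$. For $\epsilon\le\sigma\Delta$, the total complexity is $\tO(n^{3/4}\sqrt{\sigma L}\,\Delta/\epsilon)$.

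Suppose also that $f$ is $\mu$-PL with $\mu\le\sigma$. Let $\y$ minimize $\tilde f_s$, and put $\Delta_s:=f(\tilde\x_{s-1})-\tilde f_s(\y)$. Strong convexity gives $\Delta_s\ge\frac\sigma2\|\y-\tilde\x_{s-1}\|^2$. Since $\nabla f(\y)=2\sigma(\tilde\x_{s-1}-\y)$, the PL inequality at $\y$ yields
\begin{align*}
	f(\tilde\x_{s-1})-f(\x^*)\le(3+4\sigma/\mu)\Delta_s.
\end{align*}
Halving the surrogate gap decreases $f$ by at least $\Delta_s/2$ in expectation. Hence $\tO(\sigma/\mu)$ subproblems suffice, and the complexity is $\tO(n^{3/4}\sqrt{\sigma L}/\mu)$.

The lower bound also clarifies the scope of the complexity stated in \citep[Theorem 4]{li2019}. That statement charges $\tO(n+L/\sigma)$ for each of these subproblems, which is the cost of SARAH when the regularized components are convex. At $\sigma=L/n$, it would give a total of $\tO(L\Delta/\epsilon)$, whereas Corollary \ref{cor.ncvx} gives $\tOm(n^{1/4}L\Delta/\epsilon)$. The stated count therefore needs an additional hypothesis, such as $\sigma$-bounded nonconvexity of every $f_i$. When only the average has that property, no choice of step sizes or inner solver can achieve it.

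\end{document}
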